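# The Deterministic Competitive Ratio of Perimeter Defense in Full Trees, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single unit-speed vehicle defends the vertices at depth $\rho$ of a full $\delta$-ary tree of depth $d$. Intruders appear at the leaves and approach at speed $v<1$. Frost and Bopardikar showed that no deterministic online algorithm is competitive above the speed $v^*=\frac{d-\rho}{2\rho}$, and obtained the ratio $\frac{3\delta^\rho-1}{2}$ for $v\le v^*/3$. We prove that the optimal deterministic ratio is finite if and only if $v<v^*$. With $R=(1-v/v^*)^{-1}$, it is $\Theta(R\sqrt{\ln(eR)})$ when $v\le\frac{d-\rho}{d+\rho}$. At the remaining speeds below $v^*$, it lies between $\Omega(\sqrt{R/v})$ and $O(\sqrt{R/v}\,\ln(eR))$. All implied constants are absolute. For $v\le v^*/3$, we also give a simple 61-competitive algorithm.

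## I. Introduction

This paper studies the online perimeter defense problem on full trees introduced by Frost and Bopardikar [1]. Intruders appear at the leaves at unknown times and move toward the root. One vehicle tries to intercept as many as possible before they pass depth $\rho$. It is compared with a vehicle that knows all arrivals in advance.

Competitive analysis was applied to perimeter defense on a line in [2] and in a cone in [3]. For trees, [1] rules out a finite ratio when $v>v^*=\frac{d-\rho}{2\rho}$, and proves lower bounds of $2$ and $\frac32$ in other regimes. Its Stay at Perimeter algorithm is $\frac{3\delta^\rho-1}{2}$-competitive for $v\le v^*/3$. Its two sweeping algorithms need speeds that are exponentially small in the depth of the swept subtree. All three guarantees require $v<v^*/2$. The authors of [1] suggest a trade-off between exponential ratios and exponentially slow intruders, and propose a closer analysis of the offline optimum as future work. We know of no later improvement of these bounds.

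A related line of work concerns stationary requests with deadlines. Irani, Lu and Regan [4] bound the competitive ratio for equal time windows in terms of the diameter of the space. Gutiérrez et al. [5] treat the line and the uniform metric. Azar and Vardi [6] obtain a constant ratio when the windows exceed twice the diameter by a constant factor. These results do not apply directly here, because intruders move and their courses merge, so the length of a tour depends on when it is made.

The main contribution of this paper is to determine the deterministic competitive ratio of every full tree environment at every speed $v<1$, up to a constant factor for $v\le\frac{d-\rho}{d+\rho}$ and up to a logarithmic factor otherwise. These bounds do not involve $\delta$, and they show that the exponential trade-off can be avoided. The precise statement is Theorem II.1.

Section III proves lower bounds that diverge as $v$ approaches $v^*$. Section IV gives three algorithms: one with a small explicit ratio, one that nearly matches the lower bounds, and one that attains the exact rate of divergence on a fixed tree. Section V compares the guarantees numerically with [1].

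We borrow the burst argument and the depth-first patrol from [1], [2]. Comparing against short pieces of an offline tour is standard in routing with time windows (see [6]). The rule of abandoning a job only for one worth twice as much is Woeginger's [7].

## II. Problem Formulation

The environment $\mathcal E(d,\delta,\rho)$ is the full tree with root $r$, depth $d$, branching factor $\delta\ge2$ and unit edges, where $\rho\in\{1,\dots,d-1\}$. Edges are continuous segments. We write $|x|$ for the distance of a point $x$ from $r$. The *perimeter vertices* are those with $|x|=\rho$. A *lane* is the path from a leaf to the perimeter vertex above it. Put
$$h=d-\rho,\qquad T=h/v,\qquad \sigma=T-2\rho .$$
Thus $v<v^*$ if and only if $\sigma>0$.

*a) Intruders.* An input is a finite multiset of intruders, each with a lane and a release time $a\ge0$. An intruder moves up its lane at speed $v\in(0,1)$ and reaches the perimeter at its *deadline* $a+T$.

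*b) Defending vehicle.* The defender starts at $r$ at time $0$ and has speed at most $1$. A *path* always means a motion with speed at most $1$.

*c) Capture and loss.* A path *meets* an intruder if they coincide at some time in $[a,a+T]$. An intruder is captured when the defender first meets it, and is lost if this never happens. It is *present* if it has been released and is neither captured nor lost.

**Definition 1 (Online Algorithm).** An online algorithm is a deterministic rule under which the defender's path up to time $t$ depends only on the releases up to time $t$.

By continuity, a release at time $t$ does not affect the position at time $t$. Algorithms may keep a clock and internal state, as those of [1] do. Their computation time is not restricted.

**Definition 2 (Competitive Ratio).** Let $\mathrm{ALG}$ be the number of intruders an algorithm captures, and $\mathrm{OPT}$ the largest number captured by any path from $r$. The algorithm is $c$-competitive if $\mathrm{OPT}\le c\,\mathrm{ALG}$ on every input. The infimum of such $c$ over online algorithms is $c(\mathcal E)$.

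The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only. For $\sigma>0$, define
$$R=\frac T\sigma=\frac1{1-v/v^*},\quad N=\min\Big\{R,\frac1v\Big\},\quad \lambda=\frac RN=\max\Big\{1,\frac h\sigma\Big\},\quad L=\ln(e\lambda).$$
For $\sigma=0$, put $N=1/v$.

**Problem Statement:** Determine $c(\mathcal E)$ as a function of $d,\delta,\rho$ and $v$.

**Theorem II.1.** *For every environment and every $v\in(0,1)$, the ratio $c(\mathcal E)$ is finite if and only if $v<v^*$. In that case,*
$$N\sqrt{\ln(eN)+\lambda\ln(e\min\{N,\lambda\})}\ \lesssim\ c(\mathcal E)\ \lesssim\ NL\sqrt{\lambda+L\ln(eN)}.\tag{1}$$
*Moreover:*

1. *If $v\le\frac{d-\rho}{d+\rho}$, then $c(\mathcal E)=\Theta\big(R\sqrt{\ln(eR)}\big)$.*
2. *If $\frac{d-\rho}{d+\rho}<v<v^*$, then $\sqrt{R/v}\lesssim c(\mathcal E)\lesssim\sqrt{R/v}\,\ln(eR)$.*
3. *For all $v<v^*$, we have $\sqrt R\lesssim c(\mathcal E)\lesssim\delta^\rho\sqrt R$. On a fixed tree with $v^*\le1$, the ratio therefore has order exactly $(v^*-v)^{-1/2}$ as $v\uparrow v^*$.*

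## III. Fundamental Limits

We give two limits. In both, captures on one side of the root cause the release of many intruders on the other side. Throughout this section, $0\le\sigma\le\rho$, so $T\le3\rho$. Put $w=\max\{\sigma,h\}=T/N$. Fix an online algorithm with a finite ratio, and let $x(t)$ be its position.

**Lemma 1.** *On every input, $|x(t)|\le\rho+\sigma$ at all times.*

*Proof.* Suppose $|x(t)|>\rho+\sigma$. Delete all releases after $t$. At time $t$, release an arbitrarily large burst in a lane below a child of $r$ that is not above $x(t)$. This lane is at distance $|x(t)|+\rho>T$, so the burst is lost. An offline defender captures it by waiting at its perimeter vertex. This contradicts the finite ratio. ∎

The next lemma, proved in the Appendix, provides the two sides.

**Lemma 2.** *There are two sets $A,B$ of $M\ge N/22$ lanes each, with the following properties.*

- *Lanes in different sets are at distance at least $2\rho$.*
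- *Distinct lanes in the same set are at distance more than $2w$.*
- *For either set, one offline path captures every intruder released in that set at time $d$ or later.*

A *batch of size $b$* on a side $X\in\{A,B\}$ is the simultaneous release of $b$ intruders in each lane of $X$. A *hit* is the capture of the $b$ intruders of one batch in one lane. Let $D_X(t)$ be the distance from $x(t)$ to the lanes of $X$.

**Definition 3 (Trigger).** Fix $\eta>0$ with $\eta\ge\sigma$, and put $y_i=2\eta(2^i-1)$. An *$\ell$-trigger* on $X$, where $\ell\ge1$, is active during a closed time interval. It releases its next batch at the first active time $t$ such that
$$D_X(t)\ge2\rho-y_{\ell-1}\qquad\text{and}\qquad t+D_X(t)\ge a+2\rho+2\eta .\tag{2}$$
Here $a$ is the time of the previous batch on $X$. The second condition is omitted if there is no previous batch.

Lemma 1 gives $D_X\le2\rho+\sigma$, so batches on $X$ are at least $\eta$ apart. Since the algorithm is deterministic, triggers with bounded active intervals define a fixed finite input.

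**Lemma 3.** *An $\ell$-trigger on $X$ has the following properties.*

*(a) A batch can be hit only before the next batch on $X$ is released.*

*(b) Suppose the defender is in a lane of the other side at time $t^*$, and the trigger is active on $[t^*-y_{\ell-1},t^*]$. Then at least $\ell$ batches are released on $X$ during $(t^*-y_\ell,t^*]$.*

*Proof.* (a) The function $t+D_X(t)$ is nondecreasing. When the batch released at $a$ is hit, its value is $t\le a+T<a+2\rho+2\eta$. At the next release, its value is at least $a+2\rho+2\eta$.

(b) Let $0\le i<\ell$ and $t=t^*-y_i$. Then $D_X(t)\ge2\rho-y_i$. Suppose no batch is released in $(t^*-y_{i+1},t]$. The latest earlier batch, if any, has $a\le t^*-y_{i+1}=t^*-2y_i-2\eta$. So (2) holds at $t$, and a further batch would have been released by time $t$, a contradiction. These $\ell$ intervals are disjoint. ∎

**Theorem III.1.** *If $0<\sigma\le\rho$, then $c(\mathcal E)\gtrsim N\sqrt{\ln(eN)}$.*

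*Proof.* Since $c(\mathcal E)\ge1$, we may assume $N\ge12$. Take
$$\eta=w,\qquad \ell=\lfloor\log_2(N/6)\rfloor,\qquad b=\lceil\sqrt\ell\,\rceil .$$
Then $2w=y_1\le y_\ell\le\rho$. Release a batch of size $1$ on $A$ at time $d$. During $[d,F]$, run an $\ell$-trigger of size $1$ on $A$ and a $1$-trigger of size $b$ on $B$. Let $k_A$ and $k_B$ count the hits on each side up to time $F$.

Hits in different lanes of $A$ are more than $2w$ apart in time. Between two hits in the same lane, a new batch is released, by Lemma 3(a). At that moment $D_A\ge\rho$, so these hits are also at least $2w$ apart. By Lemma 3(b), at least $k_A$ batches are released on $B$.

A batch released on $B$ at time $a$ can be hit only during $[a+2\rho,a+T]$. This interval has length $\sigma\le w$, so the batch is hit at most once. Together with Lemma 3(a), this shows that hits on $B$ are at least $2\rho$ apart, and none precedes time $d+2\rho$. By Lemma 3(b), at least $\ell k_B$ batches are released on $A$.

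Lemma 2 now gives $\mathrm{OPT}\ge M\max\{bk_A,\ell k_B\}$. After time $F$, only the last batch on each side can be hit. Hence
$$\mathrm{ALG}\le k_A+bk_B+M(1+b)\le\frac{3\,\mathrm{OPT}}{M\sqrt\ell}+M(1+b).$$
If the triggers release only finitely many batches when run forever, choose $F$ after all deadlines, and the term $M(1+b)$ is not needed. Otherwise $\mathrm{OPT}\to\infty$ as $F\to\infty$. In both cases the ratio is at least $M\sqrt\ell/3$. ∎

The second limit is stronger near $v^*$. Its proof is in the Appendix.

**Theorem III.2.** *Let $0\le\sigma\le\rho$, and let $\eta>0$ satisfy $\sigma\le\eta\le h/100$. Then*
$$c(\mathcal E)\gtrsim\frac1v\sqrt{\frac h\eta\,\ln\Big(e\min\Big\{\frac1v,\frac h\eta\Big\}\Big)} .$$
*In particular, letting $\eta\to0$ gives $c(\mathcal E)=\infty$ when $v=v^*$.*

## IV. Algorithms

For the analysis, fix an input and an optimal offline path $z$, with $z(t)=r$ for $t<0$. Call an intruder *missed* if $z$ captures it and the online algorithm never does. Then $\mathrm{OPT}$ is at most $\mathrm{ALG}$ plus the number of missed intruders.

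We use two operations on paths.

- *Truncation at depth $b$* replaces each position deeper than $b$ by its ancestor at depth $b$.
- The *delayed path* $z_s$, for $s\ge0$, is obtained by moving $z(t-s)$ a distance $vs$ toward the root, stopping at the root if it is reached.

Both maps on positions are continuous and do not stretch any edge, so they preserve the speed bound.

**Lemma 4.** *If $z$ meets an intruder at time $t$ and the intruder's deadline is at least $t+s$, then $z_s$ meets it at time $t+s$.*

*Proof.* In time $s$, the intruder moves exactly $vs$ toward the root. ∎

### A. Compare and Commit Algorithm

Assume $T>4\rho$, and put
$$k=\Big\lceil\frac{T+4h}{T-4\rho}\Big\rceil,\qquad \Delta=2\rho+\frac{2h}k .$$
Then $T-T/k\ge2\Delta$. The defender stays in $U=\{x:|x|\le\rho+h/k\}$, which has diameter $\Delta$. *Block $j$* is the time interval $[j\Delta,(j+1)\Delta]$.

> **Algorithm 1: Compare and Commit.** At time $(j-1)\Delta$, for $j=1,2,\dots$:
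>
> 1. Find a path in $U$ over block $j$ that meets the largest number $V_j$ of the intruders now present.
> 2. If block $j-1$ is booked and $V_j\le2V_{j-1}$, execute the path of block $j-1$.
> 3. Otherwise, book block $j$ and travel to the start of its path.

**Theorem IV.1.** *If $v<\frac{d-\rho}{4\rho}$, Compare and Commit is $(4k+1)$-competitive. Its ratio is at most $61$ for $v\le\frac{d-\rho}{6\rho}$, and at most $9$ for $v\le\frac{d-\rho}{4(d+\rho)}$.*

*Proof.* Divide the missed intruders into $k$ classes. Class $i$, for $0\le i<k$, has remaining lifetime in $[iT/k,(i+1)T/k]$ when captured by $z$. By Lemma 4, the truncation of $z_{iT/k}$ to $U$ meets each member of class $i$ with remaining lifetime at most $T/k$.

Such a meeting takes place at least $2\Delta$ after the release. If it lies in block $j$, then $j\ge1$ and the intruder is present at time $(j-1)\Delta$. So each class has at most $\sum_jV_j$ members.

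Along a maximal run of booked blocks, the value more than doubles at each step. The run ends with an executed block $i$, which is followed by one unbooked block of value at most $2V_i$. The run and this extra block have total value at most $4V_i$.

At least $V_i$ intruders are captured during $((i-1)\Delta,(i+1)\Delta]$. These intervals are disjoint, because executed blocks are not adjacent. Thus $\sum_jV_j\le4\,\mathrm{ALG}$, which gives the ratio $4k+1$. The two special cases have $k\le15$ and $k\le2$. ∎

### B. Retreat and Replan Algorithm

The next algorithm works for every $\sigma>0$. Its defender approaches the perimeter in short visits and retreats toward the root between them. Put
$$\varepsilon=\sigma/16,\qquad G=\min\{T,\varepsilon/v\},\qquad \theta=\sqrt{\lambda+L\ln(eN)} .$$
Then $N\le G/\varepsilon\le16N$ and $\lambda\le T/G\le16\lambda$.

A *visit* is a path on a closed time interval of length at most $2\varepsilon$ that stays at depth at most $\rho+3\varepsilon$. A *route* is a sequence of $m\ge1$ visits in time order. For $i\ge2$, the gap $\gamma_i\ge0$ between visits $i-1$ and $i$ must be long enough to travel from the end of one to the start of the other. The *weight* of a route is
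$$W=\sum_{i=2}^m\chi_i,\qquad\text{where }\chi_i=1+\ln(1+\gamma_i/\varepsilon).$$

A route is *available* at time $t$ if the defender can reach its start in time and it ends by $t+2T$. Its *value* is the number of intruders present at $t$ that its visits meet. Its *score* is its value divided by $\theta+W$.

A best available route exists. Indeed, a positive lower bound on the score bounds the number of visits. Available routes with a bounded number of visits form a compact family, on which the score is upper semicontinuous.

> **Algorithm 2: Retreat and Replan.** Start with $\Lambda=0$.
>
> 1. At each release time, find an available route of maximum score. If this score exceeds $2\Lambda$, adopt the route and set $\Lambda$ to its score.
> 2. Perform the visits of the adopted route. Before each visit, climb toward $r$ as far as time permits, wait if $r$ is reached, and descend just in time.
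> 3. When the route ends, set $\Lambda=0$ and stand still. Do this before processing a simultaneous release.

In Step 2, a transfer from $x$ at time $\alpha$ to $x'$ at time $\beta$ has depth
$$\max\{0,\ |x|-(t-\alpha),\ |x'|-(\beta-t)\}\tag{3}$$
at time $t$. It is feasible because $\beta-\alpha\ge\operatorname{dist}(x,x')$, so the turning point is a common ancestor of $x$ and $x'$. The defender is never deeper than $\rho+3\varepsilon$.

A *phase* $[t_0,t_1)$ lasts from the adoption of a route until that route ends or is replaced. Every missed intruder is released during a phase, since an idle defender could meet it at its deadline. If $j$ of the $m$ visits are finished by time $t_1$, put
$$W'=\sum_{i=2}^{\min\{j+1,m\}}\chi_i .$$

**Lemma 5.** *Summing over phases, $\theta\sum\Lambda\le2\,\mathrm{ALG}$ and $\sum\Lambda W'\le\mathrm{ALG}$.*

*Proof.* Each maximal chain of replacements ends with a completed route, and $\Lambda$ more than doubles at each replacement. The completed route captures at least $\theta\Lambda$ intruders during its interval $(t_0,t_1]$. These intervals are disjoint, which gives the first bound.

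For the second bound, it suffices to find $\Lambda W'$ captures in each $(t_0,t_1]$. This is immediate if $j=m$. Otherwise, visits $j+1,\dots,m$ form a route of weight $W-W'$ that was available at $t_0$. Its value was at most $\Lambda(\theta+W-W')$, since the adopted route had maximum score. The adopted route had value $\Lambda(\theta+W)$. So its first $j$ visits meet at least $\Lambda W'$ intruders present at $t_0$. ∎

We now divide a phase into windows, which are longer when the defender has retreated further. Let $\kappa(t)$ be the distance from $t$ to the set consisting of $t_0$ and the time intervals of the adopted visits. An interval $[iy,(i+1)y)$, with $i$ an integer and $y\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, is *good* if $16y\le\sigma+\kappa(t)$ throughout it.

The *windows* are the maximal good intervals that meet the phase. All intervals with $y=\varepsilon$ are good, and $\kappa\le T$ on the phase. So the windows are disjoint, cover the phase, and have length at most $T/8$. *Leg $i$* is the time interval of visit $i$ together with the transfer that precedes it.

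**Lemma 6.** *(a) If a time $t$ of the phase lies in a window of length $y$, the defender can reach any point of depth at most $\rho+3\varepsilon$ by time $t+T-4y$.*

*(b) Each leg meets $O(1)$ windows of each length. For $i\ge2$, leg $i$ meets $O(\chi_i)$ windows in total.*

*Proof.* (a) By (3), $|x(t)|\le\max\{0,\rho+3\varepsilon-\kappa(t)\}$. The travel time is therefore at most
$$\max\{\rho+3\varepsilon,\ 2\rho+6\varepsilon-\kappa(t)\}\le T-\tfrac14(\sigma+\kappa(t))\le T-4y .$$
For the first term we used $\rho+3\varepsilon\le T/2$ and $\sigma+\kappa(t)\le2T$.

(b) The dyadic parent of a window of length $y$ is not good, so $\kappa<34y$ throughout the window. Within one leg, the times with $\kappa<34y$ lie in two intervals of length $O(y)$. This proves the first claim. For $i\ge2$, a window meeting leg $i$ has $y\le\varepsilon+\gamma_i/16$, which leaves $O(\chi_i)$ possible lengths. ∎

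The central step is to cover the offline captures from one window by a few routes of small weight. Define
$$p(y)=1+\frac Gy+\frac1v\ln\Big(1+\frac h{\min\{y,G\}}\Big).$$

**Lemma 7.** *Let $\varepsilon\le y\le T/8$ and $D\ge T$. Let $J$ be a set of intruders captured by $z$, with deadlines in $[D-y,D]$. There are $O(p(y))$ routes within the time interval $[D-3y,D+\varepsilon]$ whose visits together meet all of $J$. Their total weight is*
$$O\big((y+G)/\varepsilon+L|K|\big),$$
*where $K\subseteq J$ is a set with the following properties.*

*(a) If $y\le G$, then $|K|\lesssim NL$.*

*(b) If $y>G$, then $z$ captures $O(1)$ members of $K$ in any time interval of length $\varepsilon$.*

*Proof.* Call an intruder *shallow* if $z$ captures it at depth at most $\rho+3\varepsilon$, and *deep* otherwise.

*Shallow intruders.* These are captured during $[D-y-3G,D]$. Cover this interval by the intervals $[D-(i+1)y,D-iy]$ for $0\le i\le\lceil3G/y\rceil$. For $i=0$, use $z$ on $[D-y,D]$. For $i\ge1$, use $z_{(i-1)y}$ on $[D-2y,D-y]$. Truncate each of these paths at depth $\rho+3\varepsilon$.

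By Lemma 4, these paths meet all shallow intruders. Cut each into $\lceil y/\varepsilon\rceil$ visits with zero gaps. This gives $O(1+G/y)$ routes of total weight $O((y+G)/\varepsilon)$.

*Deep intruders.* If there are none, take $K=\emptyset$. Otherwise $h>3\varepsilon$, so $G=\varepsilon/v$ and $1/v\lesssim N$. Put $g=\frac12\min\{y,G\}\ge\varepsilon/2$. Cover $[D-y,D]$ by the *slots* $[a,a+g]$, where $a=D-y+jg$ and $0\le j<\lceil y/g\rceil$.

Assign to each deep intruder a slot containing its deadline, and its *gate*, the point of its lane at depth $\rho+\varepsilon$. For each pair (gate, slot) that occurs, choose one intruder as its *witness*. Let $K$ be the set of witnesses.

A *dip* at gate $q$ and time $\tau$ is the visit on $[\tau-\varepsilon,\tau+\varepsilon]$ that goes from $q$ to its perimeter vertex and back. If $\tau\in[a-g,a]$, this dip meets every intruder with gate $q$ and slot $[a,a+g]$. Indeed, at time $\tau$ such an intruder has remaining lifetime in $[0,2g]\subseteq[0,\varepsilon/v]$. It therefore lies on the segment that the dip is about to traverse outward.

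*Scheduling the dips.* Define shifts by $s_0=0$ and $s_{i+1}=(1+v/3)s_i+g$. Since $s_i=\frac{3g}v((1+v/3)^i-1)$, the number of shifts in $[0,T]$ is
$$O\Big(1+\frac1v\ln\Big(1+\frac h{3g}\Big)\Big).$$
This is both $O(p(y))$ and $O(T/g)$.

Consider a witness with gate $q$ and slot $[a,a+g]$, captured at time $t$ and depth $\rho+u$. Then $u>3\varepsilon$ and its deadline is $t+u/v$, so
$$2G<a-t\le u/v\le T.\tag{4}$$
Let $\bar z$ be $z$ truncated at depth $\rho+\varepsilon$. The speed bound gives
$$\bar z(t')=q\quad\text{whenever }|t'-t|\le u-\varepsilon.\tag{5}$$
Let $s$ be the largest shift not exceeding $a-t$. Schedule the dip for this witness at $\tau=\max\{a-g,\,t+s\}$, which lies in $[a-g,a]$. The next shift exceeds $a-t$, so
$$0\le\tau-s-t\le vs/3\le u/3\le u-2\varepsilon .$$
By (5), the path $\bar z(\cdot-s)$ stands at $q$ throughout the dip.

Group the dips by their shift and by their slot index modulo $5$. Within a group, dips at different gates do not overlap in time, since $\bar z(\cdot-s)$ stands at each gate during its dip. Dips at the same gate have times at least $4g\ge2\varepsilon$ apart. The path $\bar z(\cdot-s)$ supplies the transfers between consecutive dips. Hence each group is a route, and it lies within $[D-3y,D+\varepsilon]$.

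*Weight of the dip routes.* A gap $\gamma$ contributes
$$1+\ln(1+\gamma/\varepsilon)\le1+\ln(1+h/\varepsilon)+\gamma/h\lesssim L+\gamma/h .$$
There are at most $|K|$ gaps. They lie in $O(T/g)$ routes of duration $O(y)$, so
$$\sum\gamma/h\lesssim \frac{y}{vg}=\frac{2\max\{y,G\}}{\varepsilon}.$$
This proves the weight bound.

*Proof of (a).* There are two slots. Witnesses in the same slot have different gates. Order them by capture time. By (4) and (5), a capture at time $t$ is followed by the next only after at least $u-\varepsilon\ge\frac23v(a-t)$ time units. So $a-t$ is multiplied by at most $1-2v/3$ at each step, while staying in $[2G,T]$. Thus $|K|\lesssim1+v^{-1}\ln(T/G)\lesssim NL$.

*Proof of (b).* By (5), witnesses captured within time $\varepsilon$ of one another share a gate. Their deadlines differ by at most $\varepsilon+\varepsilon/v\le2G=4g$. They therefore occupy $O(1)$ slots, with one witness in each. ∎

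**Theorem IV.2.** *For every $v<v^*$, Retreat and Replan is $O\big(NL\sqrt{\lambda+L\ln(eN)}\big)$-competitive.*

*Proof.* We first note that, for $y$ ranging over the lengths $2^i\varepsilon\le T$ with $i\ge0$,
$$p(y)\lesssim NL,\qquad\sum_yp(y)\lesssim NL^2.\tag{6}$$
There are $O(\ln(eR))=O(NL)$ such lengths, and $\sum_yG/y\lesssim N$. It remains to treat the last term of $p$.

- If $\sigma\ge h$, that term is at most $T/\min\{y,G\}\le T/y+16$. Its sum is $O(R)=O(N)$.
- If $\sigma<h$, then $1/v=N$ and each logarithm is $O(L)$. Also $\sum_y\ln(1+h/y)\lesssim L^2$, and only $O(L)$ lengths exceed $G$.

This proves (6).

Fix a phase and one of its windows, of length $y$. Let $J$ be the set of missed intruders released in both the window and the phase. If $J$ is nonempty, let $t$ be its last release time, and apply Lemma 7 with $D=t+T$.

All of $J$ is present at time $t$, and the resulting routes are available then by Lemma 6(a). Each has score at most $2\Lambda$, by Step 1 of the algorithm. Therefore
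$$|J|\le2\Lambda\big(\theta\cdot\text{number of routes}+\text{total weight}\big).\tag{7}$$

We sum (7) over the windows. The phase is covered by legs $1,\dots,\min\{j+1,m\}$.

*Number of routes.* By Lemma 6(b) and (6), the windows meeting leg 1 need $O(NL^2)$ routes. The other windows need $O(NLW')$ routes.

*Weight for windows with $y\le G$.* By Lemma 6(b), there are $O(\ln(eN)+W')$ such windows. By Lemma 7(a), each contributes $O(NL^2)$.

*Weight for windows with $y>G$.* Their total length is $O(T)$, so the terms $(y+G)/\varepsilon$ sum to $O(R)$. Their witnesses are captured during $[t_0,t_0+3T]$, which we cut into $O(R)$ intervals of length $\varepsilon$. Witnesses captured in one such interval have deadlines, and hence release times, within $2G$ of one another. They come from $O(1)$ of these windows, so by Lemma 7(b) they number $O(1)$. There are thus $O(R)$ witnesses, and the total weight is $O(RL)$.

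Since $R=N\lambda$, the number of missed intruders released in the phase is at most a constant times
$$\Lambda NL\Big(\theta L+L\ln(eN)+\lambda+(\theta+L)W'\Big).$$
We have $L\lesssim\sqrt\lambda\le\theta$ and $L\ln(eN)+\lambda=\theta^2$. So this quantity is $O\big(NL\theta\,(\theta\Lambda+\Lambda W')\big)$. By Lemma 5, its sum over all phases is $O(NL\theta)\,\mathrm{ALG}$. ∎

### C. Retreat and Wait Algorithm

On a fixed tree, a restricted version removes the logarithmic factors. Run Algorithm 2 with $\theta=\sqrt R$, allowing only routes that stand at one perimeter vertex and have all gaps $\gamma_i$ equal to zero.

**Theorem IV.3.** *For every $v<v^*$, Retreat and Wait is $O(\delta^\rho\sqrt R)$-competitive.*

*Proof.* A suffix of an allowed route is allowed, so Lemmas 5 and 6 still hold. In place of Lemma 7, use the $\delta^\rho$ routes that stand at the perimeter vertices during $[D-y,D]$. Each has weight at most $y/\varepsilon$.

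A phase has $O(\ln(eR)+W')$ windows, of total length $O(T)$. By (7), the number of missed intruders released in it is
$$O\Big(\delta^\rho\Lambda\big(\theta\ln(eR)+\theta W'+R\big)\Big).$$
Lemma 5 bounds the ratio by $O\big(\delta^\rho(\ln(eR)+\theta+R/\theta)\big)=O(\delta^\rho\sqrt R)$. ∎

*Proof of Theorem II.1.* Theorem III.1 of [1] states that no online algorithm has a finite ratio when $v>v^*$. Our Theorem III.2 covers $v=v^*$. For $v<v^*$, Theorem IV.2 gives the upper bound in (1).

If $\sigma>\rho$, then $R<3$, and the lower bound in (1) follows from $c(\mathcal E)\ge1$. If $\sigma\le\rho$ and $\lambda<100$, it follows from our Theorem III.1. Otherwise, combine that theorem with Theorem III.2 for $\eta=\sigma$.

In item 1 we have $\sigma\ge h$, so $\lambda=L=1$ and $N=R$. In item 2 we have $N=1/v$ and $N\sqrt\lambda=\sqrt{R/v}$. Since $L^{3/2}\lesssim\sqrt\lambda$, the upper bound in (1) is
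$$O\big(N\sqrt\lambda\,(L+\sqrt{\ln(eN)})\big)=O\big(N\sqrt\lambda\,\ln(eR)\big).$$
Item 3 follows from $N\sqrt\lambda\ge\sqrt R$ and Theorem IV.3. ∎

## V. Numerical Comparisons

The table uses the tree with $d=20$ and $\delta=3$ considered in [1]. In each row, $v$ is the largest speed covered by Stay at Perimeter. The last two columns are the proved competitive ratios.

| $\rho$ | $v$ | Stay at Perimeter [1] | Compare and Commit |
|---|---|---|---|
| 5 | 1/2 | 364 | 37 |
| 10 | 1/6 | 88,573 | 21 |
| 15 | 1/18 | 21,523,360 | 17 |

The guarantees of [1] remain numerically better when there are very few perimeter vertices, or when the intruders are slow enough for the whole tree, or a large part of it, to be swept.

For an example beyond the reach of the earlier algorithms, take $d=\rho+1$ and $v=\frac1{2\rho+1}$. Here [1] gives $c(\mathcal E)\ge2$ and no finite upper bound. We have $R=2\rho+1$, so Theorem II.1 gives $c(\mathcal E)=\Theta(\rho\sqrt{\ln(e\rho)})$ for every $\delta$.

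## VI. Conclusions and Future Directions

A deterministic defender on a full tree can be competitive exactly when $v<v^*$. If $v$ is at most a fixed fraction, less than one, of $v^*$, the ratio is bounded independently of the tree. Its order is now known for all $v\le\frac{d-\rho}{d+\rho}$, as is its rate of divergence on each fixed tree with $v^*\le1$.

For $\frac{d-\rho}{d+\rho}<v<v^*$, our bounds that are uniform over trees still differ by a factor of up to $O(\ln(eR))$. Closing this gap is open. We also make no claim that the routes can be optimized in polynomial time. Efficient implementations, randomized algorithms and teams of defenders are natural next questions.

## Appendix

### A. Proof of Lemma 2

We build $A$ and $B$ in the same way below two different children of $r$. This gives the distance $2\rho$ between them. If $N<11$, take one lane on each side, and let the offline defender wait at its perimeter vertex.

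Otherwise, let $M=2^j$ be the largest power of two not exceeding $N/11$. Put $k=\lceil w\rceil$. Since $w\ge h\ge1$, we have $k\le2w$ and
$$k+j+1\le2w+M\le3Mw\le3T/11\le\rho .$$
Choose a vertex at depth $\rho-k-j\ge1$ and a complete binary subtree of height $j$ below it. Extend each of its $M$ bottom vertices by a path to a leaf. These paths contain $M$ lanes at pairwise distance at least $2k+2>2w$.

The resulting subtree has total length at most $2M+M(k+h)\le5Mw$. The offline defender reaches it by time $d$ and repeats a depth-first tour, whose period is at most $10Mw$. From time $d$ on, every time interval of length $10Mw+h\le T$ contains a complete outward traversal of each lane. So every intruder released in these lanes at time $d$ or later is captured. ∎

### B. Proof of Theorem III.2

Here $w=h$ and $N=1/v$. Put
$$\Gamma=\frac\eta v,\quad Y=\min\{\Gamma,h\},\quad n=\Big\lceil\frac\rho{4\Gamma}\Big\rceil,\quad \ell=\Big\lfloor\log_2\Big(1+\frac Y\eta\Big)\Big\rfloor,\quad b=\Big\lceil\sqrt{n/\ell}\,\Big\rceil .$$
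From $T\le3\rho$ and $h/\eta\ge100$, we get
$$\Gamma\le0.03\rho,\qquad 1\le\ell\le\frac h{12\eta}\le n .$$
Also $y_\ell\le2Y$, $y_{\ell-1}\le Y$ and $b\le2\sqrt{n/\ell}$.

Release a batch of size $1$ on $A$ at each time $d+4i\Gamma$, for $0\le i<n$. Run an $\ell$-trigger of size $b$ on $B$ during $[d+T-2\Gamma,\ d+T+\rho]$. Let $k$ be the number of online captures on $A$.

By Lemma 1, an intruder can be captured only in the last $\Gamma$ time units of its life. So the captures on $A$ occur during $[d+T-\Gamma,\ d+T+\rho]$. Two captures in the same lane are at least $3\Gamma$ apart, and two in different lanes are more than $2h$ apart. In either case they are at least $2Y\ge y_\ell$ apart. By Lemma 3(b), at least $k\ell$ batches are released on $B$. Lemma 2 gives
$$\mathrm{OPT}\ge M\max\{n,\ k\ell b\}.$$

A batch released on $B$ at time $a$ can be hit only during $[a+2\rho-Y,\ a+T]$. The trigger is active for $\rho+2\Gamma<2\rho-Y$ time units, so all batches on $B$ are released before any is hit. By Lemma 3(a), only the last one can be hit. Its interval has length $Y+\sigma\le2h$, so it is hit in at most one lane. Hence
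$$\mathrm{ALG}\le k+b\le\frac{\mathrm{OPT}}{M\sqrt{n\ell}}+\frac{2\,\mathrm{OPT}}{M\sqrt{n\ell}} .$$
The ratio is therefore at least $M\sqrt{n\ell}/3$. The theorem follows from $M\ge\frac1{22v}$, $n\ge\frac h{12\eta}$ and $Y/\eta=\min\{1/v,h/\eta\}$. ∎
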